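# When Attainability Implies Feasibility: A Classification of Scoring Rules in Linear Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear social choice, each voter ranks the alternatives by a linear function of their features, but the ranking returned by a voting rule need not have this form. Earlier work shows this by example. We determine exactly when it happens, for every positional scoring rule and every feature matrix of affine dimension at least three. We first prove that if a scoring rule always admits a feasible outcome, then its ballots form one orbit of a finite reflection group. We then list all cases. The alternatives must form a simplex, a cross-polytope, a cube, an icosahedron, or a balanced star, possibly with specified interior points, and we find all admissible score vectors for each. For strictly decreasing score vectors the classification covers every dimension. Outside the resulting list for the Borda count, some population of linear voters has nonconstant Borda scores while its best linear Bradley–Terry reward is identically zero.

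**Keywords:** Computational Social Choice · Scoring Rules · Feasibility

## 1 Introduction

In linear social choice (Ge et al., 2024), an alternative is a feature vector $x$, and a voter with weight vector $\beta$ ranks alternatives by $\beta\cdot x$. Rankings that arise in this way are *feasible*. When alternatives greatly outnumber features, few rankings are feasible, and a vote among linear voters can return a ranking that no weight vector explains.

This matters when the collective preference must be stored in the same model as the individual ones. In reinforcement learning from human feedback (RLHF), an unrestricted Bradley–Terry–Luce (BTL) reward orders responses by Borda score (Siththaranjan et al., 2024; see Halpern et al., 2026, for the history). A linear reward on fixed features can reproduce that order only if it is feasible.

Chadwick et al. (2026) ask whether the rankings *attainable* under standard voting rules are feasible. For positional scoring rules and several other rules, they construct feature matrices on which the answer is no. These constructions leave open what happens on any other matrix, and whether a better choice of features or scores would remove the problem. We therefore ask: *For which feature matrices and which scoring rules does attainability imply feasibility?*

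### 1.1 Related Work

The closest result is Theorem 7 of Chadwick et al. (2026), which supplies counterexamples for positional scoring rules with any number $m\ge4$ of alternatives. Ge et al. (2024) give a linear profile whose majority ranking is infeasible, and show that linear BTL can violate Pareto optimality. Nasipuri et al. (2026) use linear programming duality to test whether the majority constraints of a given profile are linearly realizable. Our results quantify over all profiles and characterize the feature matrices themselves.

In discrete geometry, feasible rankings are called sweeps. Padrol and Philippe (2021) develop their theory and describe the sweeps of simplices and cross-polytopes. Manecke and Sanyal (2022) relate polytopes inscribed in a sphere to reflection arrangements. Our Theorem 1 has a similar flavor, since all ballots have the same length. Treating positional tallies by linear algebra follows Saari (1995). Our calculations on Coxeter diagrams use the moves of the numbers game (Mozes, 1990).

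### 1.2 Our Contributions

First, we prove that a scoring rule can preserve feasibility only if its ballots have the symmetry of a finite reflection group (Theorem 1). Second, we use this symmetry to classify all pairs of a feature matrix and a score vector that preserve feasibility in dimension at least three (Theorem 2). No general-position assumption is made, and score vectors may contain ties. We also treat lines and planes (Theorem 3). Third, we derive exact answers for canonical rules and a consequence for BTL reward learning (Section 3.3).

## 2 Model and Notation

There are $m\ge2$ alternatives with distinct feature vectors. We identify them with the set $X$ of rows of the feature matrix. Let $d$ be the dimension of the affine hull of $X$. Invertible affine changes of features do not affect which rankings are feasible, so we assume that $X$ affinely spans $\mathbb R^d$.

**Definition 1 (Feasible rankings).** *A ranking $x_1\succ\dots\succ x_m$ is feasible if $\beta\cdot x_1>\dots>\beta\cdot x_m$ for some $\beta\in\mathbb R^d$.*

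We use strict inequalities, as do Ge et al. (2024), since otherwise $\beta=0$ would induce every ranking. A *profile* is a finite list of feasible rankings. A ranking *sorts* a function $f\in\mathbb R^X$ if $f$ is nonincreasing along it. Every linear function is sorted by some feasible ranking, as one sees by perturbing it.

**Voting Rules.** Adding a constant to all scores changes no outcome, so we normalize scores to sum to zero.

**Definition 2 (Positional scoring rules).** *A score vector is a nonzero $s=(s_1\ge\dots\ge s_m)$ with $\sum_i s_i=0$. The ballot of a feasible ranking $\sigma$ is the function $w_\sigma\in\mathbb R^X$ that gives $s_i$ to the alternative in position $i$. The rule orders alternatives by the sum of the voters' ballots.*

We call $s$ *symmetric* if $s_i=-s_{m+1-i}$ for all $i$. Its *gaps* are the numbers $s_i-s_{i+1}$. The Borda count has equal gaps. Under $k$-approval only the $k$th gap is nonzero; plurality and veto are the cases $k=1$ and $k=m-1$.

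**Feasibility and Attainability.** Tie-breaking needs care. Under Borda, two opposite voters tie all alternatives, so arbitrary tie-breaking would attain every ranking. We allow the rule to break ties as favorably as possible.

**Definition 3 (Closed pairs).** *The pair $(X,s)$ is closed if, for every profile, some feasible ranking sorts the sum of the ballots.*

Thus every tie-free outcome of a closed pair is feasible. For any other pair, some profile has an infeasible outcome however ties are broken.

We write $W\subseteq\mathbb R^X$ for the span of the ballots, with the standard inner product $\langle\cdot,\cdot\rangle$, and define
$$P:W\to\mathbb R^d,\qquad Pf=\sum_{x\in X}f(x)\,x .$$

## 3 Theoretical Results

We first derive symmetry from closedness and then state the classification. The longer proofs are in the Technical Appendix.

### 3.1 Feasibility Forces Symmetry

**Theorem 1.** *Let $(X,s)$ be closed. Then $P$ is bijective, and every $f\in W$ is a nonnegative combination of ballots and is sorted by a feasible ranking. Moreover, the ballots form one orbit of a finite reflection group $G$ on $W$, whose elements are induced by permutations of $X$.*

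*Proof.* Let $K$ be the cone generated by the ballots. The functions sorted by some feasible ranking form a finite union of closed cones. By scaling and rational approximation, this union contains $K$. For $f\in W$ we have
$$\beta\cdot Pf=\frac1{2m}\sum_{x,x'}\bigl(f(x)-f(x')\bigr)\,\beta\cdot(x-x').\tag{1}$$
If $0\ne f\in K$, choose $\beta$ inducing a ranking that sorts $f$. Then (1) is positive, so $Pf\ne0$.

Next, given $\beta\neq0$, choose a feasible $\sigma$ that sorts $x\mapsto\beta\cdot x$. For $f=w_\sigma$, all terms of (1) are nonnegative, and the term for the first and last alternatives is positive. So the convex cone $P(K)$ lies in no closed half-space, and
$$P(K)=\mathbb R^d.\tag{2}$$
The proof of (2) did not use closedness.

Given $f\in K$, choose $g\in K$ with $Pg=-Pf$. Then $f+g\in K$ and $P(f+g)=0$, so $g=-f$. Hence $K=W$ and $P$ is bijective.

The hyperplanes $(x-x')^\perp$ cut weight space into regions, one per feasible ranking. Suppose the regions of $\sigma$ and $\sigma'$ share a facet in $u^\perp$. Then $w_{\sigma'}=w_\sigma\circ\pi_u$, where the permutation $\pi_u$ reverses the points of $X$ on each line parallel to $u$.

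Consider the functionals $f\mapsto f(x)-f(x')$ on $W$ for which $x-x'$ is a positive multiple of $u$. No two take opposite signs at the same $f$, since a feasible ranking sorts $f$. They therefore span a space of dimension at most one. Their common kernel $H$ has codimension at most one and is fixed pointwise by $\pi_u$.

If $w_\sigma\ne w_{\sigma'}$, then $w_\sigma\notin H$, so $W=H+\mathbb Rw_\sigma$. Thus $\pi_u$ preserves $W$ and acts on it as the orthogonal reflection in $H$. Let $G$ be generated by these reflections. It is finite because it is induced by permutations. Any two regions are connected through facets, so all ballots lie in one orbit.

Finally, an element of $W$ whose values rearrange $s$ is the ballot of any feasible ranking that sorts it. Hence the whole orbit consists of ballots. ∎

### 3.2 The Classification

Names of polytopes refer to their vertex sets. A *simplex* consists of $d+1$ affinely independent points. The *cross-polytope* is $\{\pm e_1,\dots,\pm e_d\}$, and the *cube* is $\{\pm1\}^3$. With $\tau=(1+\sqrt5)/2$, the *icosahedron* $I$ consists of the cyclic permutations of $(0,\pm1,\pm\tau)$. A *balanced star* is a set of nonzero points on the coordinate axes in which the two halves of each axis contain the same positive number of points.

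**Theorem 2.** *Let $d\ge3$. Then $(X,s)$ is closed if and only if, up to an affine change of features and a positive scaling of $s$, it appears in Table 1.*

| | Alternatives $X$ | Score vectors $s$ |
|---|---|---|
| 1 | Simplex | All |
| 2 | Cross-polytope, origin optional | All symmetric vectors |
| 3 | Cube, origin optional | Symmetric, with $s_4=0$ and first gaps $(a,b,a)$ |
| 4 | Icosahedron, origin optional | Symmetric, with $s_6=0$ and first gaps $(a,b,\tau^2a,\tau b,\tau a)$ |
| 5 | Balanced star, origin optional | $(1,\dots,1,-1,\dots,-1)$, with one middle $0$ if $m$ is odd |
| 6 | Simplex or cross-polytope, plus any points interior to its convex hull | $(1,0,\dots,0,-1)$ |
| 7 | Cube, plus any points with $\Vert z\Vert_1<1$ | $(1,1,0,\dots,0,-1,-1)$ |
| 8 | Icosahedron, plus any points interior to $\tau^{-3}\operatorname{conv}I$ | $(\tau,\tau,1,1,0,\dots,0,-1,-1,-\tau,-\tau)$ |

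Table 1: All closed pairs with $d\ge3$. Here $a,b\ge0$ are not both zero.

*Proof sketch.* We represent each alternative by the functional that evaluates elements of $W$ at it. This gives a $G$-invariant point set, in which two points that exchange order inside a chamber of $G$ must receive equal scores from that chamber's ballot. Outside a few cases, these equalities spread across the Coxeter diagram and force the ballot to vanish. We then recover $X$ from this point set and locate the alternatives that always score zero. The full proof is in Sections 5.1–5.3.

**Theorem 3.**

1. *If $d=1$, then $(X,s)$ is closed if and only if $s$ is symmetric.*
2. *Let $d=2$ and let $s$ be strictly decreasing. Then $(X,s)$ is closed if and only if, up to an affine change of features, $X$ is a regular polygon centered at the origin and $s$ lists the values of a linear function on $X$. The origin may also belong to $X$ if the number of vertices is even.*

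### 3.3 Canonical Voting Rules

On a simplex every ranking is feasible. For many rules, this is the only way to preserve feasibility.

**Corollary 1.** *Let $d\ge3$. If $s$ is not symmetric, then $(X,s)$ is closed exactly when $X$ is a simplex. This covers plurality, veto, and $k$-approval for $k\ne m/2$. If $s$ is strictly decreasing and $m\ge2d+2$, then $(X,s)$ is never closed.*

*Proof.* Rows 2–8 of Table 1 have symmetric score vectors, and rows 3–8 have tied scores. ∎

**Corollary 2.** *The Borda count is closed on exactly the following sets, up to affine changes of features: collinear sets, simplices, cross-polytopes with or without their center, and the regular hexagon with its center.*

*Proof.* By Theorems 2 and 3, only regular $q$-gons need checking. Triangles and squares admit equally spaced linear values, as do squares with their center.

Let $q\ge5$. The first two vertices in a feasible ranking span an edge. The third and fourth span a parallel chord, longer by the factor $1+2\cos(2\pi/q)>1$. Equal gaps therefore require the center to be ranked between the latter two, which forces $q=6$. On the affinely regular hexagon $\pm(1,0),\pm(0,1),\pm(1,1)$ with its center, $\beta=(2,1)$ gives the values $3,2,\dots,-3$. ∎

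Outside this list, the failure has a strong form. Suppose a fraction $p_{xx'}$ of a population prefers $x$ to $x'$. The BTL loss of a reward $R\in\mathbb R^X$ is
$$L(R)=\sum_{x\ne x'}p_{xx'}\log\bigl(1+e^{R(x')-R(x)}\bigr).$$

**Corollary 3.** *Suppose $X$ is not listed in Corollary 2. There is a population of at most $d+1$ feasible rankings, with real population shares, whose Borda score is nonconstant but uncorrelated with every feature. For this population, zero is the unique minimizer of $L$ among linear rewards, although it does not minimize $L$ among all rewards.*

Instant-runoff voting (IRV) repeatedly eliminates an alternative with the fewest first-place votes and ranks alternatives in reverse order of elimination. It can be handled directly.

**Observation 4.** *IRV admits a feasible outcome on every profile if and only if $X$ is a simplex.*

*Proof.* Sufficiency is immediate. For necessity, give every vertex of $\operatorname{conv}X$ a first-place vote. If $X$ has a nonvertex, then one is eliminated first and ranked last, which is infeasible. If all alternatives are vertices, giving them $1,2,4,\dots$ first-place votes forces any desired elimination order. All rankings must then be feasible, so $X$ is affinely independent by Radon's theorem. ∎

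## 4 Discussion

The infeasibility found by Chadwick et al. (2026) occurs on every feature matrix outside a short list. With three or more effective features and at least $2d+2$ alternatives, no arrangement of the features and no strictly decreasing score vector avoids it. In that regime, a method that must return a linear reward has to overrule the positional tally on some profile.

**Limitations:** For $d=2$ with tied scores, Theorem 1 applies, but we do not list all closed pairs. Further examples exist there, such as the $3\times3$ grid with $s=(3,2,1,1,0,-1,-1,-2,-3)$, whose ballots are all linear. We allow all weight vectors, so restricted populations, such as those with nonnegative weights, need a separate analysis. Our results concern the worst profile, and they do not cover majority-based rules or approval voting with voter-chosen thresholds.

## 5 Technical Appendix

### 5.1 Constraints on Closed Pairs

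Let $(X,s)$ be closed, and let $G$ be the group constructed in Theorem 1. Use $P$ to identify $\mathbb R^d$ with $W$. Then $X\subset W$, and $\sum_x f(x)x=f$ for all $f\in W$.

Define $\phi(x)\in W$ by $f(x)=\langle f,\phi(x)\rangle$ for all $f\in W$. Call $x$ *idle* if $\phi(x)=0$, that is, if every ballot gives it zero. The set $Y=\phi(X)\setminus\{0\}$ spans $W$. The group $G$ preserves $Y$ and the sizes of the fibers of $\phi$. It fixes no nonzero vector, because the orbit of ballots positively spans $W$.

A ballot $w$ is *optimal for* $f\in W$ if it maximizes $\langle f,w\rangle$ among ballots.

**Lemma 1.** *If $w$ is optimal for $f$ and $w(x)>w(x')$, then*
$$\langle f,\phi(x)-\phi(x')\rangle\ge0\qquad\text{and}\qquad\langle f,x-x'\rangle\ge0 .$$
*In particular, if two ballots optimal for $f$ score $x$ and $x'$ in strictly opposite orders, then $\langle f,x-x'\rangle=0$.*

*Proof.* Let $v(x)$ be either $\langle f,\phi(x)\rangle$ or $\langle f,x\rangle$. In both cases, $\sum_x w'(x)v(x)=\langle f,w'\rangle$ for every ballot $w'$, and some feasible ranking sorts $v$. By the rearrangement inequality, $w$ maximizes this sum over all rearrangements of $s$. Exchanging its values at $x$ and $x'$ shows that $v(x)\ge v(x')$. ∎

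**Reflection groups.** We use the following standard facts; see Humphreys (1990, Chapters 1–2).

- There is a basis of unit *simple roots* $\alpha_1,\dots,\alpha_d$ whose reflections $r_i$ generate $G$. Write $y[i]=\langle y,\alpha_i\rangle$. Every orbit meets the *chamber* $C=\{y: y[i]\ge0\text{ for all }i\}$ exactly once.
- We have $(r_iy)[i]=-y[i]$ and $(r_iy)[j]=y[j]+c_{ij}\,y[i]$ for $j\neq i$, where $c_{ij}=c_{ji}\ge0$.
- The *diagram*, which joins $i$ and $j$ when $c_{ij}>0$, is a forest. Its components correspond to the mutually orthogonal irreducible factors of $W$. In a component with at least three nodes, every edge has $c_{ij}\in\{1,\sqrt2,\tau\}$.
- Vectors in $C$ are nonnegative combinations of simple roots. Two nonzero vectors of $C$ in the same factor have positive inner product. If $f,w\in C$, then $\langle f,gw\rangle\le\langle f,w\rangle$ for all $g\in G$.

From now on, $w$ is the ballot in $C$. It is optimal for every $f\in C$. Call a vector *mixed* if it has both a positive and a negative coefficient in the basis of simple roots. Equivalently, it is nonzero and orthogonal to some interior point of $C$. Lemma 1 gives
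$$y,y'\in Y,\quad y-y'\text{ mixed}\quad\Longrightarrow\quad\langle w,y\rangle=\langle w,y'\rangle.\tag{3}$$
Call node $i$ *null* if $w[i]=0$. Every component of the diagram has a non-null node, since the orbit of $w$ spans $W$.

**Lemma 2.** *Let $y\in Y$ have $y[i]>0$ and $y[j]>0$, where $i\ne j$.*

1. *The nodes reachable from $\{i,j\}$ through nodes at which $y$ is nonnegative are either all null or all non-null.*
2. *If $(r_jy)[l]>0$ for some $l\ne i$, then $i$, $j$, and $l$ are null.*

*Proof.* The vector $r_jy-r_iy=2y[i]\alpha_i-2y[j]\alpha_j$ is mixed. By (3), $y[i]w[i]=y[j]w[j]$, so $i$ is null exactly when $j$ is.

For another reachable node $l$, take a shortest path of the stated kind. Say it starts at $j$, so that it avoids $i$. Apply the reflections along this path in order, omitting $r_l$. The resulting point of $Y$ is positive at $i$ and $l$. This proves part 1.

For part 2, the vector
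$$r_lr_jy-r_iy=2y[i]\alpha_i-2y[j]\alpha_j-2(r_jy)[l]\,\alpha_l$$
is mixed too. Hence $(r_jy)[l]\,w[l]=0$, and $l$ is null. Since $r_jy$ is positive at $i$ and $l$, node $i$ is null, and so is $j$. ∎

**Lemma 3.** *Let $G$ be irreducible. Suppose $y\in Y$ is negative only at node $t$, and two neighbors $i,j$ of $t$ satisfy $(r_iy)[t]\ge0$ and $(r_jy)[t]\ge0$. Then both inequalities are equalities, $i$ and $j$ are leaves, and $y$ vanishes at all nodes outside $\{i,j,t\}$.*

*Proof.* The hypotheses give $y[i],y[j]>0$. If any conclusion fails, then, after possibly exchanging $i$ and $j$, we have $(r_jy)[l]>0$ for some $l\ne i$. By Lemma 2, the nodes $i,j,l$ are null, as are the entire branches at $t$ that contain $i$ and $j$.

If $l=t$, let $y'=r_jy$, which is positive at $t$ and $i$. Otherwise let $y'=r_ir_jy$, which is positive at $t$ and $l$. In both cases $y'$ is nonnegative outside $\{i,j\}$. Lemma 2(1), applied to $y'$, shows that $t$ and all remaining branches are null. Then $w=0$, a contradiction. ∎

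### 5.2 The Possible Shapes

Throughout this subsection, $d\ge3$.

**Lemma 4.** *If $G$ is reducible, then $Y=\{\pm y_1,\dots,\pm y_d\}$ for pairwise orthogonal vectors $y_i$. For some $t>0$, the ballots are exactly the $2^d$ vectors $w'$ with $\langle w',y_i\rangle=\pm t$ for all $i$.*

*Proof.* Suppose $y\in Y\cap C$ is positive at nodes $i,j$ in different components. By Lemma 2(1), neither component has a null node. Lemma 2(2), applied in both orders, then shows that $i$ and $j$ are isolated and that $y$ vanishes at all other nodes.

Since $d\ge3$, some $y'\in Y\cap C$ has a nonzero part in a third factor. By the preceding paragraph, $y'$ involves at most two factors, so we may assume $y'[i]=0$. Both $y-y'$ and $r_jy-y'$ are then mixed. By (3), $j$ is null, a contradiction. Hence every point of $Y$ lies in a single factor.

Let $y\in Y$. If $\langle\cdot,y\rangle$ is positive somewhere on $C$, compare $y$ with any $y'\in Y\cap C$ in another factor. By (3), $\langle w,y\rangle=\langle w,y'\rangle>0$. These comparisons also show that all such points have the same value $t$. If $\langle\cdot,y\rangle$ is negative somewhere on $C$, comparison with a point of $Y\cap(-C)$ in another factor gives $\langle w,y\rangle<0$.

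Thus $y^\perp$ misses the interior of $C$ for every $y\in Y$. By invariance, it misses the interior of every chamber, so it is the mirror of a reflection in $G$. In particular $Y=-Y$, and $w$ takes only the values $\pm t$ on $Y$.

Let $y,y'$ both have value $t$. Reflecting $y'$ in $y^\perp$ gives a point of value $t\bigl(1-2\langle y,y'\rangle/\|y\|^2\bigr)$. Hence $\langle y,y'\rangle\in\{0,\|y\|^2\}$, and likewise $\langle y,y'\rangle\in\{0,\|y'\|^2\}$. So $y$ and $y'$ are orthogonal or equal. The reflections in the mirrors $y_i^\perp$ produce all sign patterns. ∎

**Lemma 5.** *If $G$ is irreducible, each orbit in $Y$ is one of the following: a regular simplex (type $A_d$), a cross-polytope (type $B_d$ or $D_d$, where $D_3=A_3$), a cube (type $B_3$), or an icosahedron (type $H_3$).*

*Proof.* Let $\lambda$ be the point of the orbit in $C$. Suppose $\lambda$ is positive at two nodes $i,j$. One of them, say $j$, has a neighbor outside $\{i,j\}$. The two parts of Lemma 2 then make every node null. So $\lambda$ is positive at only one node. Label it $1$ and scale so that $\lambda[1]=1$.

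Walk along nodes $1,2,\dots$ as long as the current node has exactly one unvisited neighbor and the edge to it has coefficient $1$. Let $t$ be the node where the walk stops, and put $y=r_t\cdots r_1\lambda$. Then $y[t]=-1$, $y[l]=c_{tl}$ at each unvisited neighbor $l$ of $t$, and $y$ vanishes at all other nodes.

*Case 1: $t$ has no unvisited neighbor.* The type is $A_d$, and the orbit is a simplex.

*Case 2: $t$ has at least two unvisited neighbors.* For each of them, $(r_ly)[t]=c_{tl}^2-1\ge0$. By Lemma 3 there are exactly two, both leaves with coefficient $1$. The type is $D_d$, and the orbit is a cross-polytope.

*Case 3: $t$ has one unvisited neighbor $t+1$, with coefficient $c\in\{\sqrt2,\tau\}$.* Put $y'=r_{t+1}y$, so that $y'[t]=c^2-1$ and $y'[t+1]=-c$. If $t+1$ has a further neighbor $l$, then
$$(r_ty')[t+1]=c(c^2-2)\ge0,\qquad (r_ly')[t+1]=c(c_{t+1,l}^2-1)\ge0 .$$
Lemma 3 gives $t=1$, $d=3$, $c=\sqrt2$, and $c_{t+1,l}=1$. The orbit is a cube.

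Otherwise $t=d-1$. If $c=\sqrt2$, the type is $B_d$ and the orbit is a cross-polytope. If $c=\tau$, then $r_ty'$ has values $(\tau,-\tau,1)$ at nodes $t-1,t,t+1$ and vanishes elsewhere. Lemma 3 shows that $t-1$ is a leaf. The type is $H_3$, and the orbit is an icosahedron. ∎

We record the icosahedron in the coordinates $(y[1],y[2],y[3])$. Applying $r_1,r_2,r_3,r_2,r_3$ in turn to $y^1=\lambda$ gives
$$y^2=(-1,1,0),\quad y^3=(0,-1,\tau),\quad y^4=(0,\tau,-\tau),\quad y^5=(\tau,-\tau,1),\quad y^6=(\tau,0,-1).$$
Also $r_1y^5=-y^6$. Every interior point of $C$ therefore orders the vertices as
$$y^1\succ\dots\succ y^5\succ\{\pm y^6\}\succ-y^5\succ\dots\succ-y^1.\tag{4}$$
The middle pair has the mixed difference $2\tau\alpha_1-2\alpha_3$. By (3),
$$\langle w,y^6\rangle=0,\qquad\text{that is,}\qquad w[3]=\tau\,w[1].\tag{5}$$

**Lemma 6.** *If $G$ is irreducible, then $Y$ is a regular simplex, cross-polytope, cube, or icosahedron. Each $y\in Y$ is the image under $\phi$ of exactly one alternative $x(y)$.*

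*Proof.* We check the pairs of distinct orbits allowed by Lemma 5. By (3), $w$ satisfies each equation $\langle f,y\rangle=\langle f,y'\rangle$ that has a solution $f$ in the interior of $C$. Subscripts on $f$ and $w$ denote Cartesian coordinates.

*Two simplices.* Take $W=\{f\in\mathbb R^{d+1}:\sum f_i=0\}$, with open chamber $f_1>\dots>f_{d+1}$. We may assume that the two orbits evaluate $f$ as $f_i$ and $cf_i$, where $-1\le c<1$ and $c\ne0$. For $1<i\le d$, the equation $f_i=cf_i$ is solvable in the open chamber. Hence $w$ is a positive multiple of $(1,0,\dots,0,-1)$, and $f_d=cf_1$ must be unsolvable. The ratio $f_d/f_1$ takes every value in $(-(d-1)/2,\,1)$. So $d=3$ and $c=-1$, and the two orbits together form a cube. In particular, three simplices cannot occur.

*Two homothetic cross-polytopes.* Write them as $\{\pm e_i\}$ and $\{\pm ce_i\}$ with $0<c<1$. In types $B_d$ and $D_d$, the open chamber contains the region $f_1>\dots>f_d>0$. There, $f_j=cf_i$ is solvable whenever $i<j$. Thus $w_2=cw_1=w_3=cw_2$, which forces $w_1=0$ and then $w=0$.

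*A cross-polytope and an orbit not homothetic to it.* Either $d=3$ and the other orbit is a tetrahedron or a cube, or the type is $D_4$. After a symmetry of the diagram and a scaling, $Y$ contains $\{\pm ce_i\}$, with $c>0$, and all sign vectors with an even number of minus signs. For $d=3$, consider
$$f_1-f_2-f_3=cf_2,\qquad f_1-f_2-f_3=cf_3,\qquad f_1-f_2+f_3=cf_2 .$$
For $d=4$, consider the four equations that set $f_1-f_2-f_3+f_4$ equal to $cf_2$, $cf_3$, $cf_4$, and $-cf_4$. Each single equation is solvable with $f_1>\dots>f_d>0$: take $f_d$ small and solve for $f_1$. In both cases the only common solution is zero, a contradiction.

*Two icosahedra.* Let the second be $c$ times the first, with $0<c<1$. The five neighbors $y^2,\dots,y^6$ of $y^1$ have the same positive inner product with $y^1\in C$. So $\langle y^1,y^6-cy^j\rangle>0$ for $2\le j\le6$. Lemma 1 and (5) give $\langle w,y^j\rangle\le0$. But these five vectors sum to a positive multiple of $y^1$, and $\langle w,y^1\rangle>0$, a contradiction.

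This proves the first claim. For the second, let $y\in Y$, and take any generator $\pi_u$ from Theorem 1 that moves $y$, say to $y'$. The corresponding ballots $w_\sigma,w_{\sigma'}$ score $y$ and $y'$ in strictly opposite orders. So every alternative over $y$ changes order with every alternative over $y'$ between $\sigma$ and $\sigma'$. Both fibers therefore lie on one line parallel to $u$.

If these fibers have more than one point, each determines the direction $u$. Then no other generator moves $y$ or $y'$, so the line spanned by $y-y'$ is invariant. This contradicts irreducibility. ∎

### 5.3 Proof of the Classification

**Theorem 2.** *Let $d\ge3$. Then $(X,s)$ is closed if and only if, up to an affine change of features and a positive scaling of $s$, it appears in Table 1.*

*Proof.* We analyze a closed pair and verify the converse for each row as it arises.

**Step 1: Stars.** Suppose $Y$ and the ballots are as in Lemma 4, and use coordinate axes along the $y_i$. The ballots optimal for $y_j$ are those positive at $y_j$, and their other signs are arbitrary. By Lemma 1, all alternatives not lying over $\pm y_j$ have the same $j$th coordinate. Translate so that this coordinate is zero for each $j$.

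An idle alternative must now be the origin, and the alternatives over $\pm y_j$ lie on the $j$th axis. By Lemma 1, those over $y_j$ have nonnegative coordinate, and those over $-y_j$ have nonpositive coordinate.

None of these alternatives is the origin. Indeed, for $i\ne j$, some $f\in W$ scores it strictly above both fibers over $\pm y_i$. A feasible ranking sorts $f$, whereas the origin is in the convex hull of those two fibers. Since opposite fibers have equal size, we obtain row 5.

Conversely, the ballots in row 5 are the functions $\operatorname{sign}(\beta\cdot x)$. A sum of ballots equals $c_j\operatorname{sign}(x_j)$ on the $j$th axis, for some $c_j$. It is sorted by a weight vector whose signs agree with the $c_j$ and whose magnitudes decrease sufficiently fast in order of decreasing $|c_j|$.

**Step 2: The scores.** We may now assume the conclusion of Lemma 6. Any symmetry of $Y$ sends a ballot to an element of $W$ that rearranges $s$, which is again a ballot. So we may replace $G$ by the full symmetry group of $Y$, of type $A_d$, $B_d$, or $H_3$. Lemma 1 and (3) remain valid. We determine which $w\in C$ are sorted on $Y$ by every ranking induced by $C$.

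For the simplex and the cross-polytope, the interior of $C$ induces a single ranking, so every $w$ qualifies. This gives all score vectors on the simplex and all symmetric ones on the cross-polytope.

For the cube, $f_1>f_2>f_3>0$ ranks $(1,1,1)\succ(1,1,-1)\succ(1,-1,1)$ first and their negatives last. The middle pair $\pm y^*$, with $y^*=(1,-1,-1)$, occurs in both orders. The condition is $w_1=w_2+w_3$, which gives first gaps $(a,b,a)$.

For the icosahedron, put $y^*=y^6$. By (4), the condition is (5). The first gaps are $2(w[1],w[2],\tau w[3],\tau w[2],w[3])$, which has the form $(a,b,\tau^2a,\tau b,\tau a)$.

In each case $s$ consists of the values of $w$ on $Y$, together with one zero per idle alternative.

**Step 3: Recovering the features.** We show that $y\mapsto x(y)$ extends to an invertible affine map, except when Step 1 applies.

For the simplex, every order of the points $x(y)$ is induced by some $f\in W$ and so extends to a feasible ranking. By Radon's theorem, the points are affinely independent.

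Next, let $i$ be non-null and $r_iy\ne y$. The ballots $w$ and $r_iw$ are optimal on the $i$th facet of $C$, and they score $y$ and $r_iy$ in opposite orders. By Lemma 1, $x(y)-x(r_iy)$ is parallel to $y-r_iy$. Using the other chambers gives the same conclusion for every conjugate of $r_i$.

In type $H_3$ all reflections are conjugate, so this applies to every edge of the icosahedron. It also applies to every edge of the cross-polytope unless $w_1=\dots=w_d$, in which case Step 1 applies. Triangles with corresponding sides parallel differ by a dilation and a translation, and two triangles sharing an edge give the same such map. The triangular faces of both solids are connected through edges, so the claim follows for them.

For the cube, $w$ is nonconstant on the face with outer normal $e_1$, by Step 2. So the ends of some edge of that face get different scores. The stabilizer of $e_1$ carries this edge to every edge of the face in both orientations, and it carries $w$ to ballots optimal for $e_1$. By Lemma 1, the four alternatives over this face share their first coordinate. The same argument applies to each face, so the points $x(y)$ form a box.

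**Step 4: Idle alternatives.** After an affine change of features, $X=Y\cup Z$, where $Z$ is the set of idle alternatives. Let $\tilde f$ denote the function equal to $\langle f,\cdot\rangle$ on $Y$ and to zero on $Z$. Two conditions are necessary:

- **(I)** Every feasible ranking places the points of $Z$ in positions of score zero.
- **(II)** Every $\tilde f$ is sorted by a feasible ranking.

For $w$ as in Step 2 they are also sufficient: by (I) all ballots have the form $\widetilde{gw}$, and (II) then applies to their sums. By continuity, it suffices to check (II) when $f$ has distinct nonzero values on $Y$.

Both conditions hold if $Z=\emptyset$, or if $Z=\{0\}$ and $Y=-Y$. This proves that rows 1–4 are closed. It remains to find the other possible sets $Z$.

*Simplex.* Let $Z\ne\emptyset$, and let $\mu_1,\dots,\mu_{d+1}$ be the barycentric coordinates. By (I), no point of $Z$ is ever first, so $Z\subset\operatorname{conv}Y$. By (II), the vertices of any facet can all be ranked above $Z$, so $Z$ lies in the interior. A utility close to $\mu_1$ ranks a point of $Z$ second, and its negative ranks one second to last. Hence $s$ is a multiple of $(1,0,\dots,0,-1)$.

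Conversely, for this $s$ and interior $Z$, (I) is clear. For (II), use the utility $\sum_{i\in A}\mu_i+\varepsilon\langle f,\cdot\rangle$, where $A$ indexes the vertices at which $f$ is positive and $\varepsilon>0$ is small.

*Cross-polytope.* Given $z\in Z$, apply (II) to an $f$ whose signs agree with those of $z$. The resulting $\beta$ has the signs of $f$ and satisfies $\sum_i|\beta_i||z_i|<\min_i|\beta_i|$. So $\|z\|_1<1$. If some $z_i\ne0$, a weight vector near $\operatorname{sign}(z_i)e_i$ ranks a point of $Z$ second. Hence $s$ is a multiple of $(1,0,\dots,0,-1)$.

Conversely, for this $s$ and interior $Z$, (I) is clear, and (II) follows by taking $\beta_i=\operatorname{sign}(f_i)+\varepsilon f_i$. This completes row 6.

*Cube and icosahedron.* Let $\omega_i$ span the ray of $C$ opposite its $i$th facet. For the cube, take $\omega_1=(1,0,0)$, $\omega_2=(1,1,0)$, and $\omega_3=(1,1,1)$. For the icosahedron, $\omega_1,\omega_2,\omega_3$ point to a vertex, an edge midpoint, and a face center.

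In both cases the plane $(y^*)^\perp$ contains $\omega_2$ and separates $\omega_1$ from $\omega_3$. It splits $C$ into two cones $C_i=\operatorname{cone}(\omega_i,\omega_2,\eta)$, for $i\in\{1,3\}$, where $\eta\in C\cap(y^*)^\perp$. The interior of each is the region of one ranking of $Y$. Put $h_i=|\langle\omega_i,y^*\rangle|$ and
$$D=\{z:\langle g\omega_i,z\rangle<h_i\ \text{ for all } g\in G,\ i\in\{1,3\}\}.$$

We claim that (II) holds exactly when $Z\subset D$. For necessity, let $z\in Z$, and assume by symmetry that $z\in C$. Apply (II) to an $f$ interior to $C_i$. The resulting weight vector has the form $\beta=p\omega_i+p'\omega_2+p''\eta$ with positive coefficients. It ranks $z$ below the positive member of $\pm y^*$, so
$$p\langle\omega_i,z\rangle\le\langle\beta,z\rangle<p\,h_i .$$
Since $\langle g\omega_i,z\rangle\le\langle\omega_i,z\rangle$, we get $z\in D$. For sufficiency, given $f$ interior to $gC_i$, take $\beta$ interior to $gC_i$ and close to $g\omega_i$. Since $D=-D$, it places all of $Z$ between the two middle vertices.

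For the cube, $h_1=h_3=1$, so $D=\{z:\|z\|_1<1\}$. For the icosahedron, divide the values of a functional on the vertices by the largest one. The positive values are then $\{1,1/\sqrt5\}$ for $\omega_1$, $\{1,\tau^{-1}\}$ for $\omega_2$, and $\{1,\tau^{-3}\}$ for $\omega_3$. This follows by evaluating $(0,1,\tau)$, $(0,0,1)$, and $(1,1,1)$ on $I$. As $\tau^{-3}<1/\sqrt5$, the set $D$ is the interior of $\tau^{-3}\operatorname{conv}I$.

Finally, consider (I). If $a>0$, the vertex just above the middle pair has positive score and is orthogonal to $\omega_2$. For $z\in Z\cap C$, letting $\beta\to\omega_2$ inside $C$ gives $\langle\omega_2,z\rangle\le0$, so $z=0$. The same holds in every chamber, which leaves only rows 3 and 4.

If $a=0$, the lowest vertex with positive score is $y^+=(1,1,-1)$ for the cube and $y^+=y^4$ for the icosahedron. Every $z\in D$ satisfies $\langle\omega_i,z\rangle<\langle\omega_i,y^+\rangle$ for all three $i$. For $i\in\{1,3\}$ this holds because $\langle\omega_i,y^+\rangle\ge h_i$. For $i=2$ it reduces to $1<2$ for the cube and to $\tau^{-3}<\tau^{-1}$ for the icosahedron. So every interior point of $C$ ranks $z$ between $y^+$ and $-y^+$, and (I) follows by symmetry. This gives exactly rows 7 and 8. ∎

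### 5.4 Remaining Proofs

*Proof of Theorem 3.* If $d=1$, there are two ballots. By Theorem 1 they are negatives of each other when the pair is closed, so $s$ is symmetric. Conversely, for symmetric $s$ every sum of ballots is a nonnegative multiple of one ballot.

Let $d=2$, and let $(X,s)$ be closed with $s$ strictly decreasing. Every ballot separates every pair $x\ne x'$. By Lemma 1, the nonzero vectors $x-x'$ and $\phi(x)-\phi(x')$ never have inner products of opposite sign with any $f$. They are therefore parallel.

On a fixed triangle in $X$, the map $\phi$ is thus a dilation followed by a translation. Every other point is determined by its directions from the three vertices, so the same formula holds on all of $X$. We may therefore assume $X=\phi(X)$.

Now $X$ is invariant under $G$, a dihedral group of some order $2q$. By Lemma 1, no line $(x-x')^\perp$ meets the interior of a chamber. So every difference is perpendicular to one of the $q$ mirrors, and $q\ge3$ because $X$ contains a triangle.

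Take an orbit of maximum radius. If it had $2q$ points, the chords from one of them would have $2q-1>q$ directions. Hence it is a regular $q$-gon.

Let $z$ be any other point of $X$. The line from a vertex to $z$ is perpendicular to a mirror. It is not tangent to the circumcircle, so it passes through a second vertex. The vertices are thus matched by chords through $z$, any two of which cross. Each chord then has equally many vertices on either side. So $q$ is even, the chords are diameters, and $z=0$. Since $X=\phi(X)$, the ballots are linear functions.

Conversely, each listed set determines exactly $q$ directions, and its dihedral group permutes its $2q$ feasible rankings transitively. If one ballot is linear, then all ballots and their sums are linear. The pair is therefore closed. ∎

*Proof of Corollary 3.* We first show that the Borda count is closed whenever $P$ is injective. For any $\beta$, put
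$$v_\beta(x)=\sum_{x'}\operatorname{sign}\bigl(\beta\cdot(x-x')\bigr).$$
For tie-free $\beta$ this is the Borda ballot. In general, $v_\beta=\frac12(v_{\beta+\varepsilon\gamma}+v_{\beta-\varepsilon\gamma})$ for a tie-free $\gamma$ and small $\varepsilon$, so $v_\beta\in W$.

Let $Q$ be the Minkowski sum of the segments $[x'-x,\,x-x']$ over unordered pairs of alternatives. It has the origin in its interior, and $Pv_\beta$ is the center of its face maximizing $\beta$. By barycentric subdivision, every vector in $\mathbb R^d$ is a nonnegative combination of the centers $Pv_{\beta_1},\dots,Pv_{\beta_d}$ of a chain of faces that starts at a vertex. The feasible ranking of that vertex sorts every $v_{\beta_i}$. If $P$ is injective, it follows that every element of $W$ is sorted by a feasible ranking.

So if $X$ is not listed in Corollary 2, some nonzero $f\in W$ has $Pf=0$. Write $f=f_+-f_-$ with $f_\pm\in K$. By (2), choose $g\in K$ with $Pg=-Pf_+$. Both $f_++g$ and $f_-+g$ lie in $K\cap\ker P$, and at least one is nonzero.

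The extreme rays of the cone $\{\lambda\ge0:\sum_\sigma\lambda_\sigma Pw_\sigma=0\}$ have at most $d+1$ nonzero coordinates. One of them must give $S=\sum_\sigma\lambda_\sigma w_\sigma\ne0$. Normalize it so that $\sum_\sigma\lambda_\sigma=1$. Then $S$ is the Borda score of a population. It has mean zero and satisfies $PS=0$, so it is nonconstant and uncorrelated with every feature.

Since $S(x)=\sum_{x'\neq x}(p_{xx'}-p_{x'x})$, the gradient of $L$ at zero is $-S/2\ne0$. On linear rewards $x\mapsto\theta\cdot x$, the gradient at $\theta=0$ is $-PS/2=0$. The loss is strictly convex in $\theta$ because the differences $x-x'$ span $\mathbb R^d$. Hence $\theta=0$ is its unique minimizer. ∎
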